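# The Consistency Threshold of Multidimensional Convex Regression

Claude

*Autonomous unpublished manuscript*

The least-squares estimator of a convex function has no tuning parameter and is consistent in every fixed dimension. This paper determines, for each log-concave distribution of the independent variable $X\in\mathbb R^d$, the sample size at which consistency sets in. Let $p$ be the density of $X$, and let $\tau$ be the infimum of the standard deviation of $g(X)$ over convex $g$ with $\det\nabla^2g\ge p^2$. When $d$ and $p$ vary arbitrarily with the sample size $n$, the fitted values are consistent if and only if $dn^{-2/d}/\tau\to0$. If this ratio tends to infinity, the estimator asymptotically interpolates the noise. The bounds are nonasymptotic, their constants are universal, and the consistency statement covers misspecified models. Up to factors $C^d$, the critical sample size always lies between $d^{d/4}$ (attained by independent coordinates) and $d^{d/2}$ (attained by the ball).

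*Subject classifications:* nonparametric regression; convex functions; high dimensions; consistency; Monge–Ampère inequality.

## 1. Introduction

This paper asks how much data convex regression needs before it begins to average out noise. Suppose that the observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ satisfy
$$Y_i=f_*(X_i)+\nu_i,$$
where $X_i\in\mathbb R^d$ and $\mathbb E[\nu_i\mid X_i]=0$. The estimator $\hat g_n$ minimizes
$$\varphi_n(g)=\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2\tag{1}$$
over all convex functions. Lim and Glynn (2012) and Seijo and Sen (2011) proved its consistency for fixed $d$. Our main result (Theorems 1 and 2) is a necessary and sufficient condition for consistency when the dimension may grow. For a log-concave design density $p$, the critical sample size is
$$n_*=(d/\tau)^{d/2},\qquad \tau=\inf\{\operatorname{sd}(g(X)):\ g\text{ convex},\ \det\nabla^2g\ge p^2\}.\tag{2}$$
The fitted values are consistent exactly when $(n/n_*)^{1/d}\to\infty$, and they reproduce the noise when $(n/n_*)^{1/d}\to0$.

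Lim and Glynn emphasize that, with one observation per point and no smoothing constant, it is the shape constraint alone that removes the noise. The number $\tau$ measures how cheaply that constraint can be evaded. A strongly curved convex function leaves room to move each fitted value separately. If such a function is nearly constant on most of the design, adding it to the fit costs little in (1). For Gaussian $X$, a small multiple of $(|x|^2-d)/\sqrt d$ has both properties. The harder half of our result says that this is the only way in which least squares can fail.

The question matters in simulation and production analysis, where one must decide how many inputs to vary and how to sample them. Every log-concave design gives consistency if $d\le2\log n/\log\log n$. None does if $d\ge(4+\eta)\log n/\log\log n$ with $\eta>0$. The constant 2 is sharp for uniform sampling from a ball, and the constant 4 is sharp for uniform sampling from a cube.

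Work since 2012 has concentrated on rates for fixed $d$; see Balázs et al. (2015), Han and Wellner (2016), Kur et al. (2024), and Wang (2026). The closest result to ours that we know is due to Kur et al. (2019). For least squares over *bounded* convex functions, $d\ge4$, and log-concave designs, they bound the risk by $C(d)n^{-2/(d+1)}$. They obtain $C(d)=O(d)$ for the ball, and they conjecture that the ball is the worst case in the underlying uniform law for convex sets. The same scale appears in the worst-case polytope approximation theorem of Naszódi et al. (2020). Our contribution differs from this literature in three ways.

1. We obtain matching conditions for each individual design. Worst-case bounds cannot do this, because the threshold for the cube is roughly the square root of that for the ball. Nor is the threshold the sample size at which the convex hull of the data fills the domain, which for the cube is only exponential in $d$ (Dyer et al. 1992).

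2. The estimator is unrestricted, the design may be unbounded, the noise may depend on $X$, and $f_*$ may be nonconvex. The misspecification theorem of Lim and Glynn (2012) builds a known envelope into the estimator. Lim (2020) returns to misspecification in fixed dimension and gives rates for bounded classes.

3. We use no previously known entropy bound. Instead, a transportation problem turns any excess flexibility of the convex cone into a competitor in (2).

Several ingredients have precedents. The "wet" set of Step 5 is modeled on Bárány and Larman (1988). Counting caps through their polars appears in Arya et al. (2012) and Naszódi et al. (2020). The dummy source of Step 3 is the device of Caffarelli and McCann (2010). Paouris and Valettas (2018) control lower tails of convex functions through a concavity property of their distribution functions. Step 2 is a dimension-explicit form of a classical Monge–Ampère estimate (see Gutiérrez 2001). Curvature is used to fit noise in the lower bounds of Kur et al. (2024) and Wang (2026).

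Section 2 states the results, and §3 proves them. Section 4 treats monotonicity and Lipschitz constraints, and §5 evaluates $\tau$ for three families of designs.

## 2. The Main Results

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Numbered constants are fixed. We make two assumptions.

**A1.** The pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are i.i.d., and $X$ has a log-concave density $p$ on $\mathbb R^d$.

**A2.** $\mathbb E[Y^2]\le1$.

The bound 1 is a choice of units. We take $p$ upper semicontinuous, put $\bar p=\sup p$, and let $\Omega$ be the interior of $\{p>0\}$. Set $f_*(X)=\mathbb E[Y\mid X]$, $\nu=Y-f_*(X)$, and
$$\kappa(M)=\big(\mathbb E[Y^2I(|Y|>M)]\big)^{1/2}.$$
We write $P$ for expectation over $(X,Y)$ with the sample held fixed, and $P_n$ for the sample average. The corresponding $L^2$ norms are $\|\cdot\|_2$ and $\|\cdot\|_n$. For $A\subset\mathbb R^d$, $P(A)$ means $P(X\in A)$.

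Let $\mathscr C$ be the set of convex functions $g:\mathbb R^d\to\mathbb R$. The fitted values $(\hat g_1,\ldots,\hat g_n)$ are the projection of $(Y_1,\ldots,Y_n)$ onto the polyhedral cone $\{(g(X_1),\ldots,g(X_n)):g\in\mathscr C\}$. Following Lim and Glynn (2012), we extend them by taking the supremum of all interpolants in $\mathscr C$. Equivalently,
$$\hat g_n(x)=\min\Big\{\sum_i\lambda_i\hat g_i:\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iX_i=x\Big\}.\tag{3}$$
This is a closed convex function, equal to $+\infty$ off the convex hull of the sample.

The convex functions on $\Omega$ with finite norm $\|\cdot\|_2$ form a closed convex cone in $L^2$, because convex functions that converge almost everywhere to a finite limit converge everywhere on $\Omega$. Let $g_*$ be the projection of $f_*$ onto this cone. Then $\|g_*\|_2\le1$, and $g_*=f_*$ when $f_*$ is convex.

Call a convex $g:\Omega\to\mathbb R$ *admissible* if its Alexandrov Hessian satisfies $\det\nabla^2g\ge p^2$ almost everywhere. Define $\tau$ by (2), the infimum being over admissible functions, and put
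$$\theta=\frac{d\,n^{-2/d}}{\tau}=\Big(\frac{n_*}{n}\Big)^{2/d}.$$

**Proposition 1.** *The number $\tau$ is invariant under invertible affine transformations of $X$, and $c\le\tau\le C\sqrt d$.*

**Proof.** Under a linear map $A$, both $\det\nabla^2g$ and $p^2$ are divided by $(\det A)^2$. This gives the invariance. We may therefore assume that $X$ is *isotropic*, meaning that it has mean zero and identity covariance. For isotropic log-concave $X$, the slicing theorem states that $\bar p^{1/d}\le C$, and the thin-shell theorem states that $\operatorname{Var}(|X|^2)\le Cd$ (Klartag and Lehec 2025a, b). The function $\bar p^{2/d}|x|^2/2$ is admissible, so
$$\tau\le C\operatorname{sd}(|X|^2)\le C\sqrt d.\tag{4}$$
The lower bound is proved in Step 2 of §3. □

Our first theorem shows that a small value of $\theta$ suffices, whether or not the model is correctly specified.

**Theorem 1.** *Assume A1 and A2. For all $n$ and $d$, both*
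$$\mathbb E\|\hat g_n-g_*\|_n^2\qquad\text{and}\qquad\big(\mathbb E\min\{1,|\hat g_n(X)-g_*(X)|\}\big)^2$$
*are at most $C(\theta^c+\kappa(\theta^{-c}))$.*

The second loss is truncated because $\hat g_n(X)$ is infinite with positive probability. The next theorem is the converse.

**Theorem 2.** *Assume A1 and A2. For all $n$ and $d$, the following hold.*

(a) *If $f_*$ is convex, then*
$$\mathbb E\|\hat g_n-f_*\|_n^2\ge c\,(\mathbb E|\nu|)^2\min\{1,\theta^2\}.$$

(b) *For arbitrary $f_*$,*
$$\big(\mathbb E\varphi_n(\hat g_n)\big)^{1/2}\le C\theta^{-1/10}+\kappa(\theta^{1/10}),$$
*and*
$$\frac1n\sum_{k=1}^{n-1}\mathbb E\big[(Y-\hat g_k(X))_+^2\big]\le2\,\mathbb E\varphi_n(\hat g_n).\tag{5}$$

Part (a) holds at every convex $f_*$, including $f_*=0$. Inequality (5) shows that interpolation also harms prediction. When the residuals are small, then at most sample sizes $k\le n$ the prediction at a new point is rarely much below the new *noisy response*.

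**Corollary 1.** *Consider a sequence of problems satisfying A1 and A2, in which $n$, $d$, and the law of $(X,Y)$ all may vary. Suppose that the variables $Y^2$ are uniformly integrable.*

(i) *If $\theta\to0$, then $\mathbb E\|\hat g_n-g_*\|_n^2\to0$ and $\hat g_n(X)-g_*(X)\to0$ in probability.*

(ii) *If $f_*$ is convex and $\liminf\mathbb E|\nu|>0$, then $\mathbb E\|\hat g_n-f_*\|_n^2\to0$ if and only if $\theta\to0$.*

(iii) *If $\theta\to\infty$, then $\mathbb E\varphi_n(\hat g_n)\to0$.*

For Gaussian noise, $f_*=0$, and $\theta\le1$, the risk lies between two fixed powers of $\theta$, up to constants. The transition therefore does extend over factors $C^d$ in $n$. The exponent in Theorem 1 is not optimized, and we make no claim to the sharp rate in fixed dimension.

## 3. Proofs of Theorems 1 and 2

By affine invariance, we assume that $X$ is isotropic. The proof of Theorem 1 has eight steps. Steps 1 through 5 concern the design alone. They show that an affine function which rarely exceeds a given convex function cannot exceed it by much at a typical point. Steps 6 through 8 apply this fact to the supporting hyperplanes of $\hat g_n$.

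Fix $\epsilon\in(0,1/2]$. We will often absorb a constant into a power of $1/\epsilon$.

*Step 1.* Collect the geometric tools. Let $K$ be a bounded convex set with nonempty interior and centroid $z_0$, and write $A^\circ=\{y:\langle y,z\rangle\le1\text{ for }z\in A\}$. Then
$$\operatorname{vol}(K)\operatorname{vol}((K-z_0)^\circ)\le(C/d)^d,\qquad\operatorname{vol}(K)\operatorname{vol}((K-K)^\circ)\ge(c/d)^d.\tag{6}$$
The first bound is the Blaschke–Santaló inequality. The second combines Bourgain and Milman (1987) with the Rogers–Shephard bound $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$; see Schneider (2014).

For convex $g$, the map $A\mapsto\operatorname{vol}(\partial g(A))$ is a Borel measure whose absolutely continuous part has density $\det\nabla^2g$ (McCann 1997, §4). Hence $g$ is admissible if and only if
$$\operatorname{vol}(\partial g(A))\ge\int_Ap^2\quad\text{for all Borel }A\subset\Omega.\tag{7}$$

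Put $W=d^{-1}\log(\bar p/p)$, a nonnegative closed convex function. Integrating $p((x+x_0)/2)\ge\sqrt{p(x)p(x_0)}$ in $x$ and taking the supremum over $x_0$ gives $Pe^{dW/2}\le2^d$. Thus, for any log-concave density,
$$P(W>t)\le2e^{-t/2}.\tag{8}$$

Because $X$ is centered, $p(0)\ge e^{-d}\bar p$ (Fradelizi 1997). For $\delta>0$, log-concavity then gives $p(x/(1+\delta))\ge e^{-d\delta}p(x)$. The density of $(1+\delta)X$ is therefore at least $e^{-2d\delta}p$, and
$$P((1+\delta)X\in A)\ge P(A)-2d\delta.\tag{9}$$

Finally, the one-dimensional marginals of $X$ are log-concave and have bounded fourth moments (Lovász and Vempala 2007). With the Paley–Zygmund inequality, this gives
$$P|X|^4\le Cd^2,\qquad P(\langle u,X\rangle\ge c_0)\ge c_0\quad\text{for }|u|=1.\tag{10}$$

*Step 2.* Show that an admissible function cannot be nearly flat on a large set.

**Proposition 2.** *If $g\ge0$ is admissible, then $P(g\le\gamma)\le(C\gamma/d)^{d/2}$ for every $\gamma>0$. Moreover, $\tau\ge c$.*

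**Proof.** Let $S\subset\Omega$ be a convex set of positive volume with $\sup_Sp\le e^{6d}\inf_Sp$. Such a set is bounded. Let $z_0$ be its centroid, and put $S^\delta=\delta z_0+(1-\delta)S$ for $0<\delta<1$. By log-concavity,
$$P(S^\delta)\ge(1-\delta)^de^{-6d\delta}P(S).\tag{11}$$
Suppose that $g$ is admissible, $g\le\gamma$ on $S$, and $g\ge0$ on a Borel set $A\subset S^\delta$. For $z\in A$ we have $z+\delta(S-z_0)\subset S$, so that $\partial g(A)\subset(\gamma/\delta)(S-z_0)^\circ$. The Cauchy–Schwarz inequality, (7), and (6) give
$$P(A)^2\le\operatorname{vol}(S)\int_Ap^2\le\Big(\frac{C\gamma}{\delta d}\Big)^d.\tag{12}$$

For the first assertion, assume that $S_0=\{z\in\Omega:g(z)\le\gamma\}$ has positive probability. Take $S=\{z\in S_0:p(z)\ge e^{-6d}\sup_{S_0}p\}$. Applying (8) to the conditional density on $S_0$ shows that $P(S)\ge0.9P(S_0)$. Now use (11) and (12) with $\delta=1/2$ and $A$ the interior of $S^\delta$.

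For the second, let $g$ be admissible with mean 0 and standard deviation $s<\infty$. Take $S=\{z\in\Omega:g(z)\le3s,\ W(z)\le6\}$, $\delta=1/(70d)$, and $A=S^\delta\cap\{g\ge-3s\}$. Chebyshev's inequality, (8), and (11) give $P(S)\ge0.78$, $P(S^\delta)\ge0.7$, and $P(A)\ge1/2$. Applying (12) to $g+3s$ yields $1/4\le(Cs)^d$, so $s\ge c$. □

*Step 3.* Use the definition of $\tau$ to confine the approximate subgradients at typical points to a set of small volume.

In this step and the next, $G:\mathbb R^d\to[0,\infty]$ is closed and convex with $PG^2\le C_0$, where $C_0$ is a universal constant fixed in Step 5. In particular, $G$ is finite and continuous on $\Omega$. Let $G^*$ be its convex conjugate. When $G^*(y)<\infty$, define
$$D_y(x)=G(x)+G^*(y)-\langle x,y\rangle,\qquad S_y(t)=\{x:D_y(x)\le t\}.$$
Then $\inf D_y=0$. We call $S_y(t)$ a *section* with slope $y$.

**Proposition 3.** *Let $\Lambda$ be a compact subset of the interior of $\{G^*<\infty\}$. There are Borel sets $Z\subset\Lambda$ and $E\subset\mathbb R^d$ such that*
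$$\operatorname{vol}(Z)\le\bar p\,(\epsilon^C\tau)^{-d},\qquad P(E)\le\epsilon,\qquad S_y(2)\subset E\ \text{ for all }y\in\Lambda\setminus Z.$$

**Proof.** Let $a=C'\epsilon^{-3/2}$ with $C'$ a large universal constant, and define $q$ by $1/q=\bar p(a/\tau)^d$. If $q\operatorname{vol}(\Lambda)\le1$, take $Z=\Lambda$ and $E=\emptyset$.

Otherwise, consider the following transportation problem. The supply is the law of $X$, together with an atom of mass $q\operatorname{vol}(\Lambda)-1$ at an isolated dummy point $o$. The demand is $q$ times Lebesgue measure on $\Lambda$. Shipping from $x\in\mathbb R^d$ to $y$ costs $G^*(y)-\langle x,y\rangle$, and shipping from $o$ is free.

The cost is continuous, and its absolute value is bounded by a multiple of $1+|x|$. Kantorovich duality (Villani 2009, Theorem 5.10) therefore provides an optimal plan $\pi$ and integrable Borel potentials $\alpha,\beta$. Their sum $\alpha(x)+\beta(y)$ is everywhere at most the cost, with equality $\pi$-almost everywhere. Normalize so that $\alpha(o)=0$. Then $\beta\le0$. The set $Z=\{\beta<0\}$ receives nothing from $o$, so $q\operatorname{vol}(Z)\le1$, which is the required volume bound.

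Define the Lipschitz convex function
$$\Phi(x)=\sup_{y\in\Lambda}\{\langle x,y\rangle-G^*(y)+\beta(y)\}\le G(x),$$
and put $E=\{\Phi\ge-2\}$. If $y\in\Lambda\setminus Z$ and $x\in S_y(2)$, then $\Phi(x)\ge G(x)-2\ge-2$. It remains to bound $P(E)$.

For $\pi$-almost every $(x,y)$ with $x\ne o$, the supremum defining $\Phi(x)$ is attained at $y$, so $y\in\partial\Phi(x)$. Consequently $P(A)\le q\operatorname{vol}(\partial\Phi(A))$ for every Borel set $A$. Since $\bar pP(A)\ge\int_Ap^2$, criterion (7) shows that $(\tau/a)\Phi$ is admissible. Therefore
$$\operatorname{sd}(\Phi(X))\ge a.\tag{13}$$

Suppose that $P(E)>\epsilon$. The function $F(t)=P(\Phi\le t)$ is log-concave, by Prékopa's theorem applied to $p(x)I(\Phi(x)\le t)$. We have $F(-3)\le1-\epsilon$. Because $\Phi\le G$, we also have $F(s)\ge1-\epsilon/2$ for $s=\sqrt{2C_0/\epsilon}$. Concavity of $\log F$ gives
$$F(-3-t)\le\exp\Big(-\frac{\epsilon t}{2(s+3)}\Big),\qquad t\ge0.$$
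Thus $P\Phi_-^2\le C\epsilon^{-3}$, while $P\Phi_+^2\le C_0$. Neither bound involves $C'$, so (13) is contradicted when $C'$ is large. □

*Step 4.* Deduce that the sections of small volume cover little probability.

**Proposition 4.** *Let $\Sigma$ be a set of slopes with $\operatorname{vol}(S_y(\epsilon))\le w$ for each $y\in\Sigma$. Then*
$$P\Big(\bigcup_{y\in\Sigma}\{x\in\Omega:D_y(x)<\epsilon\}\Big)\le\epsilon+(\bar pw)^2\Big(\frac d{\epsilon^C\tau}\Big)^d.$$

**Proof.** The sets in the union are open, so it suffices to treat finite $\Sigma$. For $y\in\Sigma$, the closed convex set $S_y=S_y(\epsilon)$ has nonempty interior and finite volume. It is therefore compact, and $D_y(z_y)=0$ for some $z_y\in S_y$. Put
$$Q_y=y+\frac\epsilon2(S_y-S_y)^\circ.$$
By (6), $\operatorname{vol}(Q_y)\ge(c\epsilon/d)^d/w$.

Convexity gives $S_y(t\epsilon)\subset z_y+t(S_y-z_y)$ for $t\ge1$. Hence, for $y'\in Q_y$ and all $z$,
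$$|\langle y'-y,z-z_y\rangle|\le\tfrac12\max\{\epsilon,D_y(z)\}.$$
The function $D_y(z)-\langle y'-y,z-z_y\rangle$ thus has infimum in $[-\epsilon/2,0]$. Subtracting this infimum produces $D_{y'}$, and so
$$\tfrac12(D_y-\epsilon)\le D_{y'}\le\tfrac32D_y+\epsilon\qquad(y'\in Q_y).\tag{14}$$
The same reasoning shows that $G^*$ is finite on $y+\epsilon(S_y-S_y)^\circ$. We may therefore apply Proposition 3 to $\Lambda=\bigcup_{y\in\Sigma}Q_y$.

If $Q_y$ contains a point $y'\notin Z$, then $S_y\subset S_{y'}(2)\subset E$ by (14). These sections together have probability at most $\epsilon$.

Among the remaining sets $Q_y\subset Z$, choose a maximal disjoint family. It has at most $\operatorname{vol}(Z)\,w\,(Cd/\epsilon)^d$ members. Each remaining $Q_y$ meets a chosen $Q_{\tilde y}$. Using (14) for both $y$ and $\tilde y$ at a common point gives $S_y\subset S_{\tilde y}(6\epsilon)$, and the latter set has probability at most $6^d\bar pw$. Summing over the chosen family proves the result. □

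*Step 5.* Bound the set on which a rarely active affine function can be large.

Let $v=(\epsilon^{C_1}\tau/d)^{d/2}$. Given a convex $h:\mathbb R^d\to[0,\infty)$, call $x$ *wet* if some affine function $\ell$ satisfies
$$\ell(x)>h(x)+\epsilon\quad\text{and}\quad P(\ell>h)\le v.\tag{15}$$
Call $x$ *dry* otherwise. The wet set is open.

**Proposition 5.** *If $C_1$ is a sufficiently large universal constant and $Ph^2\le10$, then the wet set has probability at most $3\epsilon$.*

**Proof.** Put $T=2\log(2/\epsilon)$, $B=\{W\le T+1\}$, and $G=h+2(W-T)_+$. The set $B$ is compact and convex. By (8), $P(W>T)\le\epsilon$ and $PG^2\le C_0$ for a universal $C_0$.

Let $x\in\Omega$ be wet with $W(x)\le T$, and take $\ell$ as in (15). The maximum $H$ of $\ell-h$ over $B$ exceeds $\epsilon$ and may be very large, so we first flatten $\ell$. Let $t$ be a supporting affine function of $h$ at $x$, put $\lambda=\epsilon/H$, and define
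$$\ell'=\lambda\ell+(1-\lambda)(t+\epsilon).$$
Then $\ell'(x)>G(x)+\epsilon$. Also $\ell'-h\le\lambda(\ell-h)+\epsilon$ everywhere, and the right-hand side is at most $2\epsilon\le1$ on $B$.

The convex set $\{\ell'\ge G\}$ thus contains $x$ but no point with $W=T+1$. The function $W$ is finite on this set and continuous along its segments, so the set lies in $B$. It follows that $s=\sup(\ell'-G)$ belongs to $(\epsilon,2\epsilon]$.

Let $y$ be the slope of $\ell'$. Then $D_y=G-\ell'+s$, which gives $D_y(x)<\epsilon$ and
$$S_y(\epsilon)\subset\{\ell'>G\}\subset\{z\in B:\ell(z)-h(z)>-H\}.$$
Shrink the last set by the factor $1/2$ toward a maximizer of the concave function $\ell-h$ on $B$. The image lies in $B\cap\{\ell>h\}$. Since $p\ge e^{-(T+1)d}\bar p$ on $B$,
$$\bar p\operatorname{vol}(S_y(\epsilon))\le2^de^{(T+1)d}v\le\epsilon^{-Cd}v.$$
By Proposition 4, the wet set has probability at most $2\epsilon+v^2(d/(\epsilon^C\tau))^d=2\epsilon+\epsilon^{(C_1-C)d}$. □

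Using Proposition 1, we fix $C_1$ so large that also $v\le c_0/2$. The same proposition gives $\log(1/v)\le(d/\epsilon)^C$.

*Step 6.* Construct a finite family of convex functions whose sample averages can be controlled. Put
$$\delta=\epsilon/d,\qquad L=C_3d/\epsilon^2,\qquad r(x)=\epsilon^2(1+|x|)/\sqrt d,\qquad m=\lceil5/(\epsilon v)\rceil,$$
where $C_3$ is chosen in Step 7. Consider the affine functions $\ell$ with
$$|\nabla\ell|\le L,\qquad-L\sqrt{d/v}\le\ell(0)\le1+L\sqrt{d/\epsilon}.\tag{16}$$
A net of mesh $\epsilon^2/\sqrt d$ for their coefficients gives a subset $\mathscr N$ with $\log|\mathscr N|\le(d/\epsilon)^C$, such that each function in (16) is pointwise within $r$ of a member of $\mathscr N$. Let
$$\mathscr H=\{r+\max(0,\ell_1,\ldots,\ell_k):\ 0\le k\le m,\ \ell_j\in\mathscr N\}.$$
Then $\log|\mathscr H|\le(d/\epsilon)^C/v$. By (10), $Ph^4\le(d/\epsilon)^C$ for every $h\in\mathscr H$.

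For $h\in\mathscr H$, define
$$A_h=\{x:\ x\text{ and }(1+\delta)x\text{ are dry for }h,\ \ h((1+\delta)x)\le1/\epsilon,\ \ r(x)\le\epsilon\}.$$
Proposition 5, (9), and Markov's inequality show that
$$P(A_h^c)\le C\epsilon\quad\text{whenever }Ph^2\le10.\tag{17}$$

Let $M=\epsilon^{-1/4}$, and let $Y'$ be $Y$ clipped to $[-M,M]$. Rescale by $\Gamma(t)=(t+M)_+/(2M)$, setting $U=\Gamma(Y')\in[0,1]$ and $u_*=\Gamma(g_*)$. Let $\mathscr E$ be the event that $P_n|X|^2\le d/\epsilon$, that $\|Y\|_n\le M$, and that
$$P_n\xi\ge P\xi-\epsilon\quad\text{for all }h\in\mathscr H\text{ and }\xi\in\big\{h^2,\ I_{A_h},\ (U-h)^2,\ \min(1,|h-u_*|)\big\}.\tag{18}$$

For a single $\xi\ge0$, the inequality in (18) fails with probability at most $\exp(-n\epsilon^2/(2P\xi^2))$. This follows from Chernoff's bound and $e^{-t}\le1-t+t^2/2$ for $t\ge0$. A union bound shows that (18) holds with probability at least $1-\epsilon$ once $nv\ge(d/\epsilon)^C$. Now $nv=(\epsilon^{C_1}/\theta)^{d/2}$ and $d/\epsilon\le\epsilon^{-2d}$. Hence there is a universal $C_2$ such that
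$$\theta\le\epsilon^{C_2}\quad\text{implies}\quad\mathbb P(\mathscr E^c)\le2\epsilon+M^{-2}\le3\sqrt\epsilon.\tag{19}$$

*Step 7.* Approximate the estimator by a member of $\mathscr H$. We work on $\mathscr E$, and put $g=\Gamma(\hat g_n)$. This function is closed, convex, and nonnegative. Since $\|\hat g_n\|_n\le\|Y\|_n\le M$, it satisfies $\|g\|_n\le1$. Note also that $\|r\|_n\le2\epsilon\le1$.

Let $\mathscr A$ be the set of affine minorants of $g$ whose slopes have norm at most $L$. Start from $h_0=0$. Whenever some $\ell\in\mathscr A$ has $P(\ell>h_k+\epsilon)>v$, put $h_{k+1}=\max(h_k,\ell)$. Then $Ph_k\ge k\epsilon v$.

Every selected $\ell$ satisfies (16). The upper bound on $\ell(0)$ follows from $P_n\ell\le P_ng\le1$. The lower bound holds because $P(\ell>0)>v$ forces $\ell$ to be positive somewhere in $\{|x|\le\sqrt{d/v}\}$. Thus, for each $k\le m$ that is reached, some $h\in\mathscr H$ satisfies
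$$h_k\le h\le h_k+2r\le g+2r.\tag{20}$$
This gives $\|h\|_n\le3$, and then $Ph^2\le10$ by (18). Because $m\epsilon v\ge5>\sqrt{10}$, the construction must stop at some $k<m$.

Fix the corresponding $h$. Every $\ell\in\mathscr A$ now has $P(\ell-\epsilon>h)\le v$, so
$$\ell(x)\le h(x)+2\epsilon\quad\text{for all }\ell\in\mathscr A\text{ and all dry }x.\tag{21}$$

We claim that $g\le h+2\epsilon$ on $A_h$. Suppose that this fails at $x\in A_h$. Then $g$ has an affine minorant $\ell$ with $\ell(x)>h(x)+2\epsilon$, and (21) forces $|\nabla\ell|>L$. Since $g\ge0$, the function $\ell'=L\ell/|\nabla\ell|$ belongs to $\mathscr A$, and $\ell'(x)>0$. For a large universal $C$,
$$P(\ell'>C)\le v+P(h>C-1)<c_0.$$
Comparison with (10) gives $\ell'(0)\le C-c_0L$. Choosing $C_3$ large, we obtain
$$\ell'((1+\delta)x)=(1+\delta)\ell'(x)-\delta\ell'(0)\ge\delta(c_0L-C)>1/\epsilon+1.$$
This contradicts (21) at the dry point $(1+\delta)x$, and the claim follows. Combining it with (17), (18), and (20),
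$$|g-h|\le2\epsilon\ \text{ on }A_h,\qquad P(A_h^c)+P_n(A_h^c)\le C\epsilon.\tag{22}$$

*Step 8.* Compare the minimized sum of squares with its population value $\sigma^2=\|Y-g_*\|_2^2\le1$. Assume that $\theta\le\epsilon^{C_2}$. On $\mathscr E$, at each observation,
$$|U-h|\le|U-g|+2\epsilon+2r+I_{A_h^c}.$$
On $A_h$ this follows from (22). Off $A_h$, use $0\le h\le U\le1$ if $h\le U$, and (20) if $h>U$. By (18) and (22),
$$\|U-g\|_n\ge\|U-h\|_2-C\sqrt\epsilon.$$

Now $2M|U-g|\le|Y'-\hat g_n|$ and $2M(U-h)=Y'-(2Mh-M)$. The function $2Mh-M$ is convex and square integrable, so its $L^2$ distance from $Y$ is at least $\sigma$. Therefore, on $\mathscr E$,
$$\|Y'-\hat g_n\|_n\ge\sigma-\kappa(M)-C\epsilon^{1/4}.\tag{23}$$
Together with (19), this gives $\mathbb E\|Y-\hat g_n\|_n\ge\sigma-2\kappa(M)-C\epsilon^{1/4}$.

The values of $g_*$ at the sample are feasible for (1), as one sees by taking the maximum of its supporting affine functions there. The projection inequality yields
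$$\|\hat g_n-g_*\|_n^2\le\|Y-g_*\|_n^2-\|Y-\hat g_n\|_n^2.$$
Taking expectations and using $\sigma^2-t^2\le2\sigma(\sigma-t)$, we find that
$$\mathbb E\|\hat g_n-g_*\|_n^2\le4\kappa(M)+C\epsilon^{1/4}.\tag{24}$$

For the error at a new point, (18) and (22) give, on $\mathscr E$,
$$P\min(1,|g-u_*|)\le P_n\min(1,|g-u_*|)+C\epsilon\le\frac{\|\hat g_n-g_*\|_n}{2M}+C\epsilon.$$
On $\{g_*\ge1-M\}$ we have $\min(1,|\hat g_n-g_*|)\le2M\min(1,|g-u_*|)$. The complement of this set has probability at most $C\sqrt\epsilon$. Hence
$$\mathbb E\min\{1,|\hat g_n(X)-g_*(X)|\}\le\mathbb E\|\hat g_n-g_*\|_n+C\sqrt\epsilon.\tag{25}$$
If $\theta\le2^{-C_2}$, Theorem 1 follows from (24) and (25) with $\epsilon=\theta^{1/C_2}$. For larger $\theta$ it is trivial, because both losses are at most 4. □

**Proof of Theorem 2.** Choose an admissible $g_0$ with $\operatorname{sd}(g_0(X))\le2\tau$, and put $\psi=(g_0-Pg_0)/(2\tau)$, so that $\|\psi\|_2\le1$. Almost surely, $\psi$ is differentiable at each $X_i$. Let $t_i$ be its tangent affine function there. For $\gamma>0$, define
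$$J_i=I\big(\psi(X_j)-t_i(X_j)>\gamma\text{ for all }j\ne i\big).$$
The function $2\tau(\psi-t_i)$ is admissible and nonnegative. Proposition 2 and a union bound give
$$\mathbb P(J_i=0\mid X_i,Y_i)\le\min\{1,\ n(C_4\tau\gamma/d)^{d/2}\}\le(C_4\gamma/\theta)^{1/2}.\tag{26}$$
For any $b_1,\ldots,b_n\in[0,\gamma]$, the convex function $\max_j(t_j+b_jJ_j)$ takes the value
$$V_i=\psi(X_i)+b_iJ_i\tag{27}$$
at $X_i$. Thus the values at the points with $J_i=1$ can be moved independently.

For (a), take $\gamma=\min\{1,\theta/(4C_4)\}$ and $b_i=\gamma I(\nu_i>0)$. Then $\mathbb EV_i^2\le4$. By (26) and $\mathbb E[\nu_i\mid X_i]=0$,
$$\mathbb E[\nu_iV_i]=\gamma\,\mathbb E[(\nu_i)_+J_i]\ge\gamma\,\mathbb E|\nu|/4.$$
Because the fitted values are a projection onto a cone containing $V$, we have $\sum_i(Y_i-\hat g_n(X_i))V_i\le0$. Consequently,
$$\frac{\gamma\,\mathbb E|\nu|}4\le\mathbb E\Big[\frac1n\sum_i(\hat g_n(X_i)-f_*(X_i))V_i\Big]\le2\big(\mathbb E\|\hat g_n-f_*\|_n^2\big)^{1/2}.$$

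For the first bound in (b), we may assume that $\theta\ge1$. Put $M=\theta^{1/10}$ and $\gamma=\theta^{1/5}$. Let $Y_i'$ be $Y_i$ clipped to $[-M,M]$, and take $b_i=\gamma(Y_i'+M)/(2M)$ in (27). The values $\tilde V_i=(2M/\gamma)V_i-M$ are feasible, and
$$|Y_i'-\tilde V_i|\le(2M/\gamma)|\psi(X_i)|+2M(1-J_i).\tag{28}$$
By (26), the right-hand side has root mean square at most $C\theta^{-1/10}$. The triangle inequality gives the bound on $\mathbb E\varphi_n(\hat g_n)$.

To prove (5), put $R_k=k\varphi_k(\hat g_k)$ and $\Delta_k=\big(\sum_{i\le k}(\hat g_{k+1}(X_i)-\hat g_k(X_i))^2\big)^{1/2}$. The projection inequality for the first $k$ observations gives
$$R_{k+1}-R_k\ge\Delta_k^2+(Y_{k+1}-\hat g_{k+1}(X_{k+1}))^2.$$
By (3), $\hat g_{k+1}\le\hat g_k+\Delta_k$ everywhere. Hence $(Y_{k+1}-\hat g_k(X_{k+1}))_+^2\le2(R_{k+1}-R_k)$. Summing over $k$ and taking expectations proves (5). □

## 4. Extensions

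Two further constraints are common in applications.

*Extension 1: The fitted function must also be nondecreasing.*

Replace $\mathscr C$ by the cone of convex nondecreasing functions on $\mathbb R^d$. Let $\hat g_n$ be the supremum of the interpolants in this cone, and let $g_*$ be the projection of $f_*$ onto the closure of $\mathscr C\cap L^2$.

Theorem 1 holds unchanged. Steps 1 through 7 use only convexity. In the original coordinates, every affine minorant of a nondecreasing function is nondecreasing, so $h_k$ in Step 7 belongs to the new cone. Since $\|h-h_k\|_2\le4\epsilon^2$, inequality (23) remains valid. The sample values of $g_*$ are feasible because they are limits of feasible vectors, and the rest of Step 8 follows.

Theorem 2 holds with the infimum in (2) restricted to the new cone. For independent coordinates, the admissible function in Example 1 below is nondecreasing. Monotonicity therefore leaves the threshold for these designs unchanged.

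*Extension 2: The fitted function must satisfy a Lipschitz bound.*

Let $X$ be isotropic, let $Y^2$ be uniformly integrable, and suppose that $\theta'=\sqrt d\,n^{-2/d}\to\infty$. By (4), the proof of Theorem 2(b) can be run with $\psi=(|x|^2-d)/(C\sqrt d)$ and with $\theta'$ in place of $\theta$. The $i$th affine piece of the function that takes the values $\tilde V_1,\ldots,\tilde V_n$ has slope of norm at most $C(\theta')^{-1/10}|X_i|/\sqrt d$.

Discard the pieces with $|X_i|>2\sqrt d$, and add the constant piece $-M$. This adds at most $2MI(|X_i|>2\sqrt d)$ to the bound (28). The added term tends to zero in mean square, because $M\le d^{1/20}$ and $P(|X|>2\sqrt d)\le C/d$.

The data are thus asymptotically interpolated by convex functions whose Lipschitz constants tend to zero. In this range, no fixed positive Lipschitz bound prevents least squares from fitting the noise.

## 5. Examples

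We now evaluate $\tau$. The symbol $\asymp$ means equality up to universal factors. We use the fact that a log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$ (Lovász and Vempala 2007).

**Example 1 (Independent Coordinates).** *If $X$ has independent log-concave coordinates, then $\tau\asymp\sqrt d$.* For Gaussian designs and for the cube, consistency is therefore equivalent to $n^{4/d}/d\to\infty$.

Scale each coordinate $X^j$ to have variance 1. Let $p_j\le1$ be its density and $F_j$ its distribution function. The function $g(x)=\sum_j\int_0^{x_j}F_j(t)\,dt$ has $\det\nabla^2g=p\ge p^2$. Each summand is 1-Lipschitz, so $\tau\le\sqrt d$.

For the lower bound, let $\xi_1<\xi_2<\xi_3$ be the order statistics of three independent copies of $X^j$. Every convex $f$ satisfies
$$(\xi_3-\xi_2)f(\xi_1)-(\xi_3-\xi_1)f(\xi_2)+(\xi_2-\xi_1)f(\xi_3)\ge\int(t\wedge\xi_2-\xi_1)_+(\xi_3-t\vee\xi_2)_+f''(t)\,dt.$$
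Taking expectations gives
$$\mathbb E[f(X^j)\zeta_j(X^j)]\ge\int k_j(t)f''(t)\,dt,\tag{29}$$
where $k_j$ is the expected kernel, $|\zeta_j|\le3\sqrt2$, and $\mathbb E\zeta_j(X^j)=0$.

Suppose that $s=F_j(t)\le1/2$. With probability $s/12$, we have $F_j(\xi_1)\le s/2$, $F_j(\xi_2)\in[1/2,2/3]$, and $F_j(\xi_3)\ge5/6$. On this event the kernel is at least $s/12$, because $p_j\le1$. By symmetry, $k_j\ge\min(F_j,1-F_j)^2/144$. Since $F_j(X^j)$ is uniform and the entropy of $X^j$ is at most $\frac12\log(2\pi e)$, it follows that $\mathbb E\log(k_jp_j)(X^j)\ge-C$.

Now let $g$ be admissible with finite variance. Apply (29) in each coordinate, conditionally on the others, and sum. This gives
$$3\sqrt{2d}\,\operatorname{sd}(g(X))\ge\mathbb E\sum_j\frac{k_j}{p_j}(X^j)\,\partial_{jj}g(X)\ge d\,\mathbb E\prod_j\big((k_jp_j)(X^j)\big)^{1/d}\ge cd.$$
The second inequality uses the arithmetic–geometric mean inequality and Hadamard's bound $\prod_j\partial_{jj}g\ge\det\nabla^2g$. The third is Jensen's inequality.

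For Gaussian $X$, this threshold reflects the estimator rather than the problem. By Klivans et al. (2008), the indicator of a convex set is within $\eta$ in $L^2$ of a polynomial of degree $C(\eta)\sqrt d$. Integrating over sublevel sets gives the same property for convex $f_*$ when $\mathbb EY^4$ is bounded. Estimating the Hermite coefficients by sample means then reaches any fixed accuracy with $d^{O(\sqrt d)}$ observations.

**Example 2 (Spherical Designs).** *If $X$ is isotropic, log-concave, and rotation invariant, then $\tau\asymp\sqrt d\,\operatorname{sd}(|X|)$.*

The radius $R=|X|$ has a log-concave density, so moment comparison gives
$$\operatorname{sd}(R^2)\le\|R-\mathbb ER\|_4\,\|R+\mathbb ER\|_4\le C\sqrt d\,\operatorname{sd}(R).$$
The upper bound follows from (4).

For the lower bound, let $g$ be admissible. Its mean $\bar g(t)$ over the sphere of radius $t$ is convex and nondecreasing. Let $\rho\le\sqrt{2d}$ be the median of $R$, and let $B$ be the centered ball of radius $\rho$. By (8), $p\ge e^{-6d}\bar p$ on $B$. Also $\bar p\operatorname{vol}(B)\ge1/2$. Hence the Laplacian of $g$ is at least $dp^{2/d}\ge cd^2/\rho^2$ on $B$.

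The divergence theorem now shows that the right derivative of $\bar g$ at $\rho$ is at least $cd/\rho\ge c\sqrt d$. Since $\bar g(\rho)$ is a median of $\bar g(R)$,
$$\operatorname{sd}(g(X))\ge\operatorname{sd}(\bar g(R))\ge\mathbb E|\bar g(R)-\bar g(\rho)|\ge c\sqrt d\,\mathbb E(R-\rho)_+\ge c\sqrt d\,\operatorname{sd}(R).$$

For the uniform distribution on a ball, this gives $\tau\asymp1$. For $p(x)\propto\exp(-|x|^\alpha)$ with $1\le\alpha\le d$, the variable $|X|^\alpha$ is gamma distributed with shape $d/\alpha$, and $\tau\asymp\sqrt{d/\alpha}$. The threshold is then $(\alpha d)^{d/4}$ up to factors $C^d$, so every order allowed by Proposition 1 occurs.

**Example 3 ($\ell_s$ Balls).** Nonquadratic functions in (2) give useful bounds without spherical symmetry. Let $X$ be uniform on $\{x:\sum_j|x_j|^s\le d\}$, where $1<s\le2$, and take $g(x)=\sum_j|x_j|^s/(s(s-1))$. The body contains $[-1,1]^d$, so $p\le1$. The arithmetic–geometric mean inequality gives
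$$\det\nabla^2g=\prod_j|x_j|^{s-2}\ge1\ge p^2.$$
Moreover, $\sum_j|X^j|^s$ is distributed as $de^{-s\xi/d}$ with $\xi$ standard exponential, and this differs from $d$ by at most $s\xi$. Thus $c\le\tau\le\sqrt2/(s-1)$. For each fixed $s\in(1,2]$, consistency is equivalent to $n^{2/d}/d\to\infty$.

## References

Arya, S., G. D. da Fonseca, D. M. Mount. 2012. Polytope approximation and the Mahler volume. *Proc. 23rd ACM-SIAM Sympos. Discrete Algorithms*, 29–42.

Balázs, G., A. György, C. Szepesvári. 2015. Near-optimal max-affine estimators for convex regression. *Proc. 18th Internat. Conf. Artificial Intelligence Statist.*, 56–64.

Bárány, I., D. G. Larman. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

Bourgain, J., V. D. Milman. 1987. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* **88** 319–340.

Caffarelli, L. A., R. J. McCann. 2010. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. Math.* **171** 673–730.

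Dyer, M. E., Z. Füredi, C. McDiarmid. 1992. Volumes spanned by random points in the hypercube. *Random Structures Algorithms* **3** 91–106.

Fradelizi, M. 1997. Sections of convex bodies through their centroid. *Arch. Math.* **69** 515–522.

Gutiérrez, C. E. 2001. *The Monge–Ampère Equation*. Birkhäuser, Boston.

Han, Q., J. A. Wellner. 2016. Multivariate convex regression: Global risk bounds and adaptation. arXiv:1601.06844.

Klartag, B., J. Lehec. 2025a. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

Klartag, B., J. Lehec. 2025b. Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Klivans, A. R., R. O'Donnell, R. A. Servedio. 2008. Learning geometric concepts via Gaussian surface area. *Proc. 49th IEEE Sympos. Foundations Comput. Sci.*, 541–550.

Kur, G., Y. Dagan, A. Rakhlin. 2019. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

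Kur, G., F. Gao, A. Guntuboyina, B. Sen. 2024. Convex regression in multidimensions: Suboptimality of least squares estimators. *Ann. Statist.* **52**(6) 2791–2815.

Lim, E. 2020. The limiting behavior of isotonic and convex regression estimators when the model is misspecified. *Electron. J. Statist.* **14**(1).

Lim, E., P. W. Glynn. 2012. Consistency of multidimensional convex regression. *Oper. Res.* **60**(1) 196–208.

Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

McCann, R. J. 1997. A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

Naszódi, M., F. Nazarov, D. Ryabogin. 2020. Fine approximation of convex bodies by polytopes. *Amer. J. Math.* **142** 809–820.

Paouris, G., P. Valettas. 2018. A Gaussian small deviation inequality for convex functions. *Ann. Probab.* **46** 1441–1454.

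Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, Cambridge, UK.

Seijo, E., B. Sen. 2011. Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* **39**(3) 1633–1657.

Villani, C. 2009. *Optimal Transport: Old and New*. Springer, Berlin.

Wang, X. 2026. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
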